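# Convergence of Riemannian descent methods without assuming bounded iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy based analyses give curvature-free rates for descent methods over geodesically convex functions, provided that the iterates are assumed to stay in a bounded set. We remove this assumption for gradient descent and cubic-regularised Newton, without modifying either algorithm. Let $R$ be the initial distance to a minimiser. On every complete Riemannian manifold, gradient descent with step size $1/L$ stays within $\sqrt6R$ of the minimiser and has error at most $3LR^2/k$. This answers a question of Martínez-Rubio, Roux and Pokutta (2024). Cubic-regularised Newton with a fixed parameter $M$ stays within $O(R)$ of the minimiser and has error $O(MR^3/k^2)$. The constants are universal in Euclidean space, and carry a small power of a curvature term on Hadamard manifolds. To our knowledge this is new even in Euclidean space, where the guarantee of Nesterov and Polyak (2006) depends on the diameter of a sublevel set. Finally, we show that both conclusions can fail if the cubic subproblems are solved only to a fixed relative tolerance.

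## 1 Introduction

We consider minimising a geodesically convex ($g$-convex) function $f$ over a Riemannian manifold $\mathcal M$. We ask how fast the standard methods converge in terms of the distance $R$ from the initialisation to a minimiser. Zhang and Sra (2016) analysed Riemannian gradient descent with a triangle comparison inequality, which brings in a curvature bound and the diameter of a set containing the iterates. Bento et al. (2017) needed neither when the curvature is non-negative. Srinivasan and Wilson (2022) showed that curvature can be eliminated for all *$p$-descent algorithms*, whose decrease per step is at least a multiple of $\|\mathrm{grad} f\|^{p/(p-1)}$. They obtained the rate $O(\mathrm{diam}(A)^p/k^{p-1})$, assuming that the iterates remain in a bounded set $A$. Their three examples are proximal descent, gradient descent and cubic-regularised Newton.

The size of $A$ is thus left undetermined, and it could conceal a dependence on curvature or on $k$. For proximal descent, Martínez-Rubio et al. (2024) showed that the distance to a minimiser never increases. For gradient descent with step size $1/L$ and curvature at least $-\kappa$, they obtained the radius $O(\zeta R)$ and the rate $O(\zeta^2LR^2/k)$, where $\zeta=1+\sqrt\kappa R$. They removed $\zeta$ in hyperbolic space, and asked whether an efficient method can match the Euclidean rate and radius in general. Shu et al. (2025) dispense with curvature bounds on Hadamard manifolds for an implicit form of the update.

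For cubic-regularised Newton the issue is already present in Euclidean space. The $O(1/k^2)$ bound of Nesterov and Polyak (2006) involves the diameter of the initial sublevel set, which can be infinite. Bounds in terms of $R$ are known for modified methods that use estimate sequences (Nesterov, 2008), extragradient steps (Monteiro and Svaiter, 2013) or averaging with the initial point (Doikov and Nesterov, 2020). On manifolds, Agarwal et al. (2021) treat non-convex functions, and Han (2026) gives accelerated higher-order methods that use projections onto a bounded set.

We prove that both unmodified methods bound their own iterates (Theorems 1 and 2). The descent property alone does not imply this (Proposition 6).

### 1.1 Background

**Manifolds.** All manifolds are connected and complete. We write $d$ for the distance, $\mathrm{Exp}$ for the exponential map, and $\Gamma$ for parallel transport along the geodesic under discussion. A Hadamard manifold is simply connected and has non-positive sectional curvature. On such a manifold $\mathrm{Exp}_x$ has a global inverse $\mathrm{Log}_x$. Appendix A collects the geometric facts we use.

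**Functions.** A differentiable function $f$ is $g$-convex on an open set $\Omega$ if it is convex along every geodesic segment in $\Omega$. It has $L$-Lipschitz gradients on $\Omega$ if $\|\Gamma\,\mathrm{grad} f(y)-\mathrm{grad} f(x)\|\le L\ell$ for every such segment with endpoints $x,y$ and length $\ell$. If $f$ has $\rho$-Lipschitz Hessians, then with $g=\mathrm{grad} f(x)$ and $H=\mathrm{Hess} f(x)$,

$$\big|f(\mathrm{Exp}_xv)-f(x)-\langle g,v\rangle-\tfrac12\langle Hv,v\rangle\big|\le\tfrac\rho6\|v\|^3,\tag{1}$$

$$\|\Gamma\,\mathrm{grad} f(\mathrm{Exp}_xv)-g-Hv\|\le\tfrac\rho2\|v\|^2.\tag{2}$$

Given iterates $x_k$ and a minimiser $x^\star$, we write

$$g_k=\mathrm{grad} f(x_k),\qquad \varepsilon_k=f(x_k)-f(x^\star),\qquad D_k=d(x_k,x^\star),\qquad R=D_0>0 .$$

The letter $C$ and the notation $O(\cdot)$ in proofs refer to universal constants, which may change from line to line.

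## 2 An energy for gradient descent on arbitrary manifolds

Riemannian gradient descent is the recursion $x_{k+1}=\mathrm{Exp}_{x_k}(-\eta g_k)$. We make one assumption, which involves neither the curvature nor the later iterates.

**(A1)** $f$ is $g$-convex and has $L$-Lipschitz gradients on the open ball of radius $3R$ around $x^\star$.

Our energy is a variant of the Euclidean potential of Taylor and Bach (2019):

$$E_k=D_k^2+2\eta k\,\varepsilon_k+\eta^2(k^2+2)\|g_k\|^2 .$$

Instead of comparing triangles, we follow the distance to $x^\star$ continuously along each step. That distance can grow only to the extent that the gradient changes during the step. Any such change reduces the gradient norm, and the last term of $E_k$ records the reduction.

**Theorem 1 (Curvature-free guarantees for gradient descent).** *Let $\mathcal M$ be any complete Riemannian manifold, assume (A1), and let $0<\eta\le1/L$. Then $E_k<6R^2$ for all $k\ge0$. In particular, for $k\ge1$,*

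$$d(x_k,x^\star)\le\sqrt6\,R,\qquad f(x_k)-f(x^\star)\le\frac{3R^2}{\eta k},\qquad\|\mathrm{grad} f(x_k)\|\le\frac{\sqrt6\,R}{\eta k}.$$

**Remark.** If $f$ is also $\mu$-strongly $g$-convex on the ball and $\eta=1/L$, the usual gradient domination argument now applies and gives $\varepsilon_k\le(1-\mu/L)^k\varepsilon_0$. Plain gradient descent therefore attains both Euclidean rates, with $L$ measured on a ball of radius $O(R)$. This is the combination sought by Martínez-Rubio et al. (2024). By Criscitiello and Boumal (2023, Theorem 7), no deterministic first-order method has a curvature-free rate better than $LR^2/k$ by more than logarithmic factors.

## 3 An energy for cubic-regularised Newton

Cubic-regularised Newton is the recursion $x_{k+1}=\mathrm{Exp}_{x_k}(s_k)$, where $s_k$ minimises

$$m_k(s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle\mathrm{Hess} f(x_k)s,s\rangle+\tfrac M3\|s\|^3 .$$

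We work under the following assumptions.

**(A2)** $\mathcal M$ is a Hadamard manifold with sectional curvature at least $-\kappa$, where $\kappa\ge0$.

**(A3)** $f:\mathcal M\to\mathbb R$ is $g$-convex, has a minimiser $x^\star$ and has $\rho$-Lipschitz Hessians. The parameter satisfies $M\ge\rho>0$.

**Theorem 2 (Guarantees for cubic-regularised Newton from the initial distance).** *Assume (A2) and (A3), and let $\zeta=1+\sqrt\kappa R$. For a universal constant $C$ and all $k\ge1$,*

$$d(x_k,x^\star)\le C\,\zeta^{\rho^2/(3M^2)}R,\qquad f(x_k)-f(x^\star)\le C\,\zeta^{\rho^2/M^2}\,\frac{MR^3}{k^2}.$$

*In Euclidean space of any dimension these read $\|x_k-x^\star\|\le CR$ and $f(x_k)-f(x^\star)\le CMR^3/k^2$.*

**Remark.** The theorem needs no bound on the sublevel sets or on the norm of the Hessian. For $M=\rho\sqrt{1+\log\zeta}$, the rate is $O(\sqrt{1+\log\zeta}\,\rho R^3/k^2)$. The constant $C$ produced by our proof is large, and we have not optimised it.

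The argument of Section 2 does not carry over. By (2), the step $s_k$ agrees with a multiple of $-g_{k+1}$ only up to a relative error $\rho/(2M)$, which does not decay. That estimate allows the distance to grow by a constant factor whenever $k$ doubles, which would spoil the exponent. We show that the errors cannot accumulate in this way, by comparing $s_k$ with a slowly varying vector field.

**Definition 3 (Reference step and energy).** For $\lambda>0$, let $F(x)=\min_y\{f(y)+d(x,y)^2/(2\lambda)\}$ be the Moreau envelope of $f$. The *reference step* $\bar s(x)$ is the solution of $M\|\bar s\|\bar s=-\mathrm{grad} F(x)$. The *energy* is

$$\mathcal E(x)=f(x)-F(x)-\langle\mathrm{grad} f(x),\bar s(x)\rangle .$$

The envelope appears only in the analysis, as in Davis and Drusvyatskiy (2019). Here $\lambda$ will be large, so that the proximal point lies many steps ahead. The reference step never points away from $x^\star$, and the next lemma shows that outward motion is paid for by a decrease in energy. We divide $f$ by $M$, so that $M=1$ and $\rho\le1$.

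**Lemma 4 (Energy inequality).** *Assume (A2) and (A3) with $M=1$. Let $x_+$ be the iterate that follows $x$. Suppose that $u>0$ and $\alpha\in(0,1]$ satisfy*

$$\|\mathrm{grad} f(x)\|\le u^2,\qquad \frac1{\lambda u}+\sqrt\kappa\,u\le\alpha^3 .$$

*Then*

$$\mathcal E(x_+)\le\mathcal E(x)-\tfrac1{20}\big(d(x_+,x^\star)-d(x,x^\star)\big)_+^3+C\alpha u^3 .$$

Summing this inequality bounds the growth of $R_n=\max_{k\le n}D_k$.

**Lemma 5 (Outward drift).** *Assume (A2) and (A3) with $M=1$, and let $z_n=\sqrt\kappa\,\varepsilon_n^{1/3}$. For all $n\ge1$,*

$$R_{4n}\le R_{2n}+C\big(n^{-1/12}+z_n^{1/9}\big)\,n^{2/3}\varepsilon_n^{1/3}.$$

**Remark.** The descent property gives $n^{2/3}\varepsilon_n^{1/3}\le CR_n$. In Euclidean space Lemma 5 therefore says that $R_{4n}\le(1+Cn^{-1/12})R_{2n}$, and these factors have a finite product over $n=1,2,4,\dots$

### 3.1 Inexact steps can escape to infinity

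Following Agarwal et al. (2021), Srinivasan and Wilson (2022) accept any step with

$$m_k(s_k)\le m_k(0),\qquad\|\nabla m_k(s_k)\|\le\theta\|s_k\|^2 .\tag{3}$$

For $M>\rho/2$ this is still a $3$-descent algorithm. For this variant their boundedness assumption cannot be dropped, however small $\theta>0$ is.

**Proposition 6 (Failure under a fixed tolerance).** *There is a two-dimensional Hadamard manifold of bounded curvature with the following property. For all $\rho,M,\theta>0$, there are a smooth $g$-convex function with $\rho$-Lipschitz Hessians and a minimiser, and a sequence of steps satisfying (3), such that*

$$d(x_k,x^\star)\to\infty,\qquad f(x_k)-f(x^\star)=k^{-2+\delta+o(1)}.$$

*Here $\delta>0$ depends only on $\theta/M$.*

**Remark.** A related phenomenon is known for proximal methods, whose iterates can fail to converge in Hilbert space under constant relative errors (Gárciga Otero et al., 2001).

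## 4 Conclusion

For gradient descent and exact cubic-regularised Newton, the diameter in the $p$-descent rate can be replaced by a multiple of the initial distance. For gradient descent the multiple is $\sqrt6$ on every complete manifold. For cubic-regularised Newton it is universal in Euclidean space, but we have not shown that it is independent of curvature. We leave open whether the factor $\zeta^{\rho^2/M^2}$ can be removed, and whether Theorem 2 extends to tensor methods of higher order.

## References

- N. Agarwal, N. Boumal, B. Bullins and C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Program.*, 2021.
- D. Azagra and J. Ferrera. Inf-convolution and regularization of convex functions on Riemannian manifolds of nonpositive curvature. *Rev. Mat. Complut.*, 2006.
- M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.
- G. C. Bento, O. P. Ferreira and J. G. Melo. Iteration-complexity of gradient, subgradient and proximal point methods on Riemannian manifolds. *J. Optim. Theory Appl.*, 2017.
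- C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- N. Doikov and Yu. Nesterov. Inexact tensor methods with dynamic accuracies. *ICML*, 2020.
- R. Gárciga Otero, A. N. Iusem and B. F. Svaiter. On the need for hybrid steps in hybrid proximal point methods. *Oper. Res. Lett.*, 2001.
- A. Han. The blessing and curse of curvature in higher-order optimization: horospherical versus geodesic convexity. arXiv:2608.06719, 2026.
- J. M. Lee. *Introduction to Riemannian Manifolds*. Springer, 2018.
- D. Martínez-Rubio, C. Roux and S. Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429, 2024.
- R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
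- Yu. Nesterov. Accelerating the cubic regularization of Newton's method on convex problems. *Math. Program.*, 2008.
- Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- Y. Shu, J. Jiang, L. Shi and T. Wang. Revisit first-order methods for geodesically convex optimization. arXiv:2504.06814, 2025.
- V. Srinivasan and A. Wilson. Sufficient conditions for non-asymptotic convergence of Riemannian optimisation methods. arXiv:2212.05972, 2022.
- A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.
- H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

## Appendix A. Standard facts

**Distances** (see Lee, 2018). Let $\gamma$ be a smooth curve in a complete manifold, and let $\nu$ be the unit initial velocity of a minimising geodesic from $\gamma(t)\ne x^\star$ to $x^\star$. By the first variation formula, the upper right derivative of $d(\gamma(t),x^\star)$ is at most $-\langle\gamma'(t),\nu\rangle$.

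On a Hadamard manifold, $\mathrm{Log}_x$ is $1$-Lipschitz and $d(\cdot,x^\star)$ is $g$-convex. Thus, if $x_+=\mathrm{Exp}_xs\ne x^\star$ and $\mathbf n$ is the unit gradient of $d(\cdot,x^\star)$ at $x_+$,

$$d(x_+,x^\star)-d(x,x^\star)\le\langle\Gamma s,\mathbf n\rangle .\tag{4}$$

Under (A2), the function $\frac12d(\cdot,z)^2$ has gradient $-\mathrm{Log}_{(\cdot)}z$, and its Hessian lies between $I$ and $(1+\sqrt\kappa\,d(\cdot,z))I$. Integrating along the geodesic from $x$ to $y=\mathrm{Exp}_xv$ gives

$$\|\Gamma\,\mathrm{Log}_yz-(\mathrm{Log}_xz-v)\|\le\sqrt\kappa\,\big(d(x,z)+\|v\|\big)\|v\| .\tag{5}$$

**The Moreau envelope** (Azagra and Ferrera, 2006; Bačák, 2014). Let $f$ be $g$-convex on a Hadamard manifold. The minimum defining $F(x)$ is attained at a unique point $P(x)$, and the map $P$ is $1$-Lipschitz. The function $F$ is $g$-convex and differentiable, it is minimised at $x^\star$, and

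$$a(x):=\mathrm{grad} F(x)=-\lambda^{-1}\mathrm{Log}_xP(x).$$

Write $g=\mathrm{grad} f(x)$ and $a=a(x)$. Since $\mathrm{grad} f(P(x))=\lambda^{-1}\mathrm{Log}_{P(x)}x$, convexity gives

$$\lambda\|a\|^2\le f(x)-f(P(x))\le\lambda\langle g,a\rangle .\tag{6}$$

Hence $\|a\|\le\|g\|$, $\langle g,a\rangle\ge0$ and $0\le f(x)-F(x)\le\frac\lambda2\|g\|^2$. For $M=1$ it follows that

$$0\le\mathcal E(x)\le\tfrac\lambda2\|g\|^2+\|g\|^{3/2}.\tag{7}$$

## Appendix B. Proof for Section 2

**Proof of Theorem 1.** Since $\mathrm{grad} f(x^\star)=0$, we have $\|g_0\|\le LR$ and so $E_0\le3R^2$. We show that $E_k<6R^2$ implies

$$E_{k+1}\le\Big(1+\frac4{9k^2+14}\Big)E_k .\tag{8}$$

The theorem then follows by induction, because

$$\prod_{k\ge0}\Big(1+\frac4{9k^2+14}\Big)\le\frac97\cdot\frac{27}{23}\cdot\frac{27}{25}\cdot\exp\Big(\frac49\sum_{k\ge3}\frac1{k^2}\Big)<2 .$$

Let $\gamma(t)=\mathrm{Exp}_{x_k}(-t\eta g_k)$ for $t\in[0,1]$. By Cauchy–Schwarz, $D_k+\eta\|g_k\|\le\sqrt{3E_k/2}<3R$, so $\gamma$ lies in the ball of (A1).

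*The gradient along the step.* Let $g(t)$ be $\mathrm{grad} f(\gamma(t))$ transported to $x_k$ along $\gamma$. Put $w(t)=g_k-g(t)$ and $h=\langle w(1),g_k\rangle$. By convexity, $\langle w(t),g_k\rangle$ is non-decreasing in $t$. Lemma 7 and $\eta L\le1$ give

$$\|w(t)\|^2\le t\langle w(t),g_k\rangle\le th .$$

Using this at $t=1$,

$$\|g_{k+1}\|^2=\|g_k\|^2-2h+\|w(1)\|^2\le\|g_k\|^2-h,\tag{9}$$

and $\langle g(1),g_k\rangle=\|g_{k+1}\|^2+h-\|w(1)\|^2\ge\|g_{k+1}\|^2$. The convex function $\varepsilon(t)=f(\gamma(t))-f(x^\star)$ lies above its tangent at $t=1$, so

$$\varepsilon(t)\ge\varepsilon_{k+1}+(1-t)\eta\|g_{k+1}\|^2 .\tag{10}$$

*The distance along the step.* Let $D(t)=d(\gamma(t),x^\star)$ and $\phi(t)=D(t)^2+2\eta\int_0^t\varepsilon$. Take $\nu$ as in Appendix A, transported to $x_k$. Convexity gives $D(t)\langle g(t),\nu\rangle\le-\varepsilon(t)$. Hence, for almost every $t$,

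$$\phi'(t)\le2\eta D(t)\langle g(t)+w(t),\nu\rangle+2\eta\varepsilon(t)\le2\eta\sqrt{\phi(t)}\sqrt{th}.$$

The final bound also holds when $\gamma(t)=x^\star$, since then $\phi'(t)=0$. Integrating gives $\sqrt{\phi(1)}\le D_k+\frac23\eta\sqrt h$. With (10), this yields

$$D_{k+1}^2+2\eta\varepsilon_{k+1}+\eta^2\|g_{k+1}\|^2\le\big(D_k+\tfrac23\eta\sqrt h\big)^2 .\tag{11}$$

*The energy.* Add (11), $2\eta k$ times (10) at $t=0$, and $\eta^2(k^2+2)$ times (9). The result is

$$E_{k+1}\le E_k+\tfrac43D_k\,\eta\sqrt h-\big(k^2+\tfrac{14}9\big)\eta^2h\le E_k+\frac{4D_k^2}{9k^2+14},$$

where we maximised over $\eta\sqrt h$. Since $D_k^2\le E_k$, this proves (8). ∎

## Appendix C. Proofs for Section 3

### C.1 Proofs of the guarantees for exact steps

Throughout this subsection $M=1$ and $\rho\le1$. Put $r_k=\|s_k\|$ and $H_k=\mathrm{Hess} f(x_k)\succeq0$. The optimality condition is $g_k+H_ks_k=-r_ks_k$. Together with (1) and (2), it gives

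$$r_k^2\le\|g_k\|,\qquad\varepsilon_k-\varepsilon_{k+1}\ge\tfrac56r_k^3,\qquad\|g_{k+1}+r_k\Gamma s_k\|\le\tfrac\rho2r_k^2,\qquad\|g_{k+1}\|\le\tfrac32r_k^2 .\tag{12}$$

**Proof of Lemma 4.** Divide lengths by $u$ and function values by $u^3$. This preserves $M$ and $\rho$, replaces $\lambda$ by $\lambda u$ and $\kappa$ by $\kappa u^2$, and divides each term of the claim by $u^3$. We may therefore assume

$$u=1,\qquad\lambda^{-1}+\sqrt\kappa\le\alpha^3\le1 .$$

Write $g,H,s,a,\bar s,P$ for the objects at $x$. Write $g_+,a_+,\bar s_+$ for those at $x_+$, transported to $x$. By (6) and (12), the vectors $g,s,a,\bar s$ have norm at most $1$. Also $\|Hs\|\le2$ and $\|g_+\|\le\frac32$.

*Step 1: the reference step varies slowly.* Let $y=\mathrm{Exp}_xv$ with $\|v\|\le2$. Since $d(x,P)=\lambda\|a\|\le\lambda$, inequality (5) gives

$$\|\lambda^{-1}\Gamma\,\mathrm{Log}_yP+a\|\le\lambda^{-1}\big(2+2\sqrt\kappa(\lambda+2)\big)\le6\alpha^3 .\tag{13}$$

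Take $v=s$. The proximal map and $\mathrm{Log}_{x_+}$ are $1$-Lipschitz, so $\|a_+-a\|\le7\alpha^3$. By Lemma 8(i),

$$\|\bar s_+-\bar s\|=O(\alpha).\tag{14}$$

*Step 2: damping the large eigenvalues of $H$.* We construct a vector $b$ with

$$\|b\|\le1,\qquad\|b-\bar s\|\le\alpha,\qquad\|Hb\|\le1/\alpha .\tag{15}$$

If $\|\bar s\|<\alpha$, take $b=0$.

Otherwise $\|\bar s\|\ge\alpha\ge1/\lambda$, so $\|\bar s\|\le\lambda\|\bar s\|^2=d(x,P)$. Then $\mathrm{Exp}_x\bar s$ lies on the geodesic from $x$ to $P$, and so $f(\mathrm{Exp}_x\bar s)\le f(x)$. By (1), $\langle H\bar s,\bar s\rangle\le\frac73$. Take $b=(I+\alpha^2H)^{-1}\bar s$. Since $t/(1+\alpha^2t)^2\le1/(4\alpha^2)$ for $t\ge0$,

$$\|Hb\|^2\le\frac{\langle H\bar s,\bar s\rangle}{4\alpha^2}\le\frac1{\alpha^2}.$$

As $b-\bar s=-\alpha^2Hb$, this proves (15).

Set $w=s-b$, so that $\|w\|\le2$. We will test convexity at the two points $\mathrm{Exp}_x(\pm w)$. The Taylor errors at these points depend on $w$ and not on the whole step $s$.

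*Step 3: the point $\mathrm{Exp}_x(-w)$.* We claim that

$$\langle g-a,b\rangle\le\langle Hb,w\rangle+\tfrac12\|b\|\|w\|^2+O(\alpha).\tag{16}$$

This is trivial if $b=0$, so assume $\|\bar s\|\ge\alpha$. Let $y=\mathrm{Exp}_x(-w)$ and $g_y=\Gamma\,\mathrm{grad} f(y)$. By (2),

$$\|g_y-g+Hw\|\le\tfrac12\|w\|^2 .\tag{17}$$

In particular $g_y=Hb+O(1)$, and $\|g_y\|=O(1/\alpha)$. Convexity gives $f(y)\ge f(x)-2$. Using convexity again, and then (6),

$$\langle\mathrm{grad} f(y),\mathrm{Log}_yP\rangle\le f(P)-f(y)\le-\lambda\|a\|^2+2 .$$

Divide by $\lambda$ and apply (13) to get $\langle g_y-a,-a\rangle\le O(\alpha^2)$. Since $\bar s=-a/\|\bar s\|$ and $\|\bar s\|\ge\alpha$,

$$\langle g_y-a,\bar s\rangle\le O(\alpha).$$

Replacing $\bar s$ by $b$ adds

$$\langle g_y-a,b-\bar s\rangle=\langle Hb+O(1),-\alpha^2Hb\rangle\le O(\alpha).$$

Thus $\langle g_y-a,b\rangle\le O(\alpha)$, and (17) gives (16).

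*Step 4: the point $\mathrm{Exp}_x(w)$.* Let $y'=\mathrm{Exp}_xw$. By (5), $\Gamma\,\mathrm{Log}_{x_+}y'=w-s+O(\sqrt\kappa)=-b+O(\alpha)$. Convexity at $x_+$, followed by (1), gives

$$f(x_+)-\langle g_+,b\rangle\le f(y')+O(\alpha)\le f(x)+\langle g,w\rangle+\tfrac12\langle Hw,w\rangle+\tfrac16\|w\|^3+O(\alpha).\tag{18}$$

*Step 5: the change in energy.* By (14) and (15), both $\bar s$ and $\bar s_+$ equal $b+O(\alpha)$. Convexity of $F$ gives $F(x_+)\ge F(x)+\langle a,b+w\rangle$. Using (18), and then (16) and $H\succeq0$,

$$\begin{aligned}
\mathcal E(x_+)-\mathcal E(x)&\le\langle g-a,w\rangle+\langle g-a,b\rangle+\tfrac12\langle Hw,w\rangle+\tfrac16\|w\|^3+O(\alpha)\\
&\le\langle g+Hs-a,w\rangle+\tfrac12\|b\|\|w\|^2+\tfrac16\|w\|^3+O(\alpha).
\end{aligned}$$

Now $g+Hs=-\|s\|s$ and $-a=\|b\|b+O(\alpha)$. Lemma 8(ii) therefore yields

$$\mathcal E(x_+)-\mathcal E(x)\le-\tfrac1{20}\|w\|^3+O(\alpha).\tag{19}$$

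If $x_+=x^\star$, this already proves the lemma. Otherwise $\langle\bar s(x_+),\mathbf n\rangle\le0$, because $F$ is $g$-convex and minimised at $x^\star$. By (4),

$$d(x_+,x^\star)-d(x,x^\star)\le\|s-\bar s_+\|\le\|w\|+O(\alpha).$$

The cube of the positive part of the left side is thus at most $\|w\|^3+O(\alpha)$. Substituting into (19) completes the proof. ∎

**Proof of Lemma 5.** If $\varepsilon_n=0$, the iterates are constant from index $n$ on. Otherwise set

$$U=(\varepsilon_n/n)^{1/3},\qquad\lambda=n^{3/4}/U,\qquad\alpha^3=n^{-3/4}+2z_n .$$

By (12), $\sum_{k\ge n}r_k^3\le\frac65\varepsilon_n$ and $\sum_{k>n}\|g_k\|^{3/2}\le3\varepsilon_n$. Hence some index $m\in(n,2n]$ has $\|g_m\|^{3/2}\le3U^3$. We claim that

$$\sum_{k=m}^{4n-1}(D_{k+1}-D_k)_+^3\le C\alpha nU^3 .\tag{20}$$

If $\alpha>1$, this follows from $D_{k+1}-D_k\le r_k$.

Suppose $\alpha\le1$, and put $u_k=\max\{U,\|g_k\|^{1/2}\}$. For $k\ge m$ we have $U\le u_k\le2\varepsilon_n^{1/3}$, so Lemma 4 applies at $x_k$ with $u=u_k$. Moreover $\sum_{k=m}^{4n-1}u_k^3\le6nU^3$. By (7) and $\alpha\ge n^{-1/4}$,

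$$\mathcal E(x_m)-\mathcal E(x_{4n})\le C(\lambda U^4+U^3)\le Cn^{3/4}U^3\le C\alpha nU^3 .$$

Summing Lemma 4 proves (20).

By Hölder's inequality, $\sum_{k=m}^{4n-1}(D_{k+1}-D_k)_+\le C\alpha^{1/3}nU$. The lemma follows, since $D_m\le R_{2n}$ and $\alpha^{1/3}\le n^{-1/12}+2z_n^{1/9}$. ∎

**Proof of Theorem 2.** *Step 1: the rate in terms of $R_n$.* By (1),

$$f(x_1)+\tfrac16r_0^3\le m_0(s_0)\le m_0(\mathrm{Log}_{x_0}x^\star)\le f(x^\star)+\tfrac12R^3 .$$

Hence $\varepsilon_1\le R^3/2$ and $r_0^3\le3R^3$. By (12), also $R_2\le CR$.

We next use the $p$-descent argument of Srinivasan and Wilson (2022). For $1\le k<n$, convexity and (12) give $\varepsilon_{k+1}\le\frac32r_k^2R_n$. Therefore

$$(k+1)^3\varepsilon_{k+1}-k^3\varepsilon_k\le\tfrac{21}2(kr_k)^2R_n-\tfrac56(kr_k)^3\le CR_n^3 .$$

Summing over $k$,

$$\varepsilon_n\le CR_n^3/n^2 .\tag{21}$$

It remains to show that $\sup_nR_n\le C\zeta^{\rho^2/3}R$.

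*Step 2: there is a universal $z_*\in(0,1]$ such that $z_1\le z_*$ implies $\sup_nR_n\le CR$.* For $n=2^j$, put

$$y_j=\frac{n^{2/3}\varepsilon_n^{1/3}}{R_{2n}},\qquad t_j=\frac{\sqrt\kappa\,R_{2n}}{n^{2/3}} .$$

Then $y_j\le C$ by (21), and $t_jy_j=z_n\le z_*$. Lemma 5 gives

$$R_{4n}/R_{2n}\le1+C2^{-j/12}+Cy_jz_n^{1/9}.\tag{22}$$

If $\kappa=0$, the last term vanishes and the product over $j$ is at most $C$.

If $\kappa>0$, choose universal $z_*$ and $j_0$ so that the right side of (22) is at most $2^{1/3}$ for $j\ge j_0$. For these $j$ we have $t_{j+1}\le2^{-1/3}t_j$. Also

$$y_jz_n^{1/9}\le C\min\{t_j^{-1},\,t_j^{1/9}\}.$$

Summing separately over $t_j\ge1$ and $t_j<1$ gives two geometric series, each with a universal bound. So the product of the factors in (22) is again at most $C$. In both cases $\sup_nR_n\le CR_2\le CR$. This completes the proof in Euclidean space.

*Step 3: a weaker bound that is free of curvature.* Let $\beta=\rho^2/9$. We claim that

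$$D_k\le CR\,(\varepsilon_1/\varepsilon_k)^\beta\qquad\text{whenever }k\ge1\text{ and }\varepsilon_k>0 .\tag{23}$$

Consider a step $k\ge1$ with $\varepsilon_{k+1}>0$, and put $\xi=(\varepsilon_k-\varepsilon_{k+1})/\varepsilon_{k+1}$. With $\mathbf n$ as in (4), convexity gives $\psi:=\langle g_{k+1},\mathbf n\rangle\ge\varepsilon_{k+1}/D_{k+1}$. By (4) and (12),

$$r_k(D_{k+1}-D_k)\le\frac\rho2r_k^2-\psi\le\frac{\rho^2r_k^4}{16\psi},\qquad\text{so}\qquad1-\frac{D_k}{D_{k+1}}\le\frac3{40}\rho^2\xi .$$

If $\xi\le\frac14$, Bernoulli's inequality gives

$$(1+\xi)^{-\beta}\le1-\frac{\beta\xi}{1+\xi}\le1-\frac3{40}\rho^2\xi\le\frac{D_k}{D_{k+1}},$$

so the step does not increase $D_k\varepsilon_k^\beta$.

If $\xi>\frac14$, the step increases $D_k\varepsilon_k^\beta$ by at most $r_k\varepsilon_1^\beta$. Each such step multiplies the gap by at most $\frac45$, and $r_k^3\le\frac65\varepsilon_k$. The total length of these steps is therefore at most $C\varepsilon_1^{1/3}\le CR$. Since $D_1\le CR$, this proves (23).

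*Step 4: combining the bounds.* Let $k_0$ be the first index $k\ge1$ with $z_k\le z_*$, or $\infty$ if there is none. For $1\le k<k_0$ we have $\varepsilon_1/\varepsilon_k\le(\sqrt\kappa R/z_*)^3$. By (23), $D_k\le C\zeta^{\rho^2/3}R$ for all $k<k_0$.

If $k_0$ is finite, apply Step 2 to the run started at $x_{k_0-1}$. This gives $D_k\le CD_{k_0-1}$ for all $k\ge k_0$. The distance bound follows, and (21) gives the rate. Undoing the normalisation replaces $\rho$ by $\rho/M$ and $\varepsilon_k$ by $\varepsilon_k/M$. ∎

### C.2 Proof for inexact steps

**Proof of Proposition 6.** *The surface.* Let $\omega$ be a smooth positive convex function that is constant for $t\le0$ and equals $t$ for $t\ge1$. Equip $\mathbb R^2$ with the metric $dt^2+\omega(t)^2d\varphi^2$. It is complete, and its curvature $-\omega''/\omega$ is bounded and non-positive. The region $t>1$ is flat, with polar coordinates $(t,\varphi)$ in which the angle ranges over all of $\mathbb R$.

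*The function.* Choose $\vartheta\in(0,\pi/6]$ with $2\sin\vartheta<\theta/M$, and put $q=\cot\vartheta$. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,2]$ and $\chi'=1$ on $[4,\infty)$. For $\tau\ge0$ define

$$h_\tau(t,\varphi)=\chi\big(t\cos(\varphi-\tau)\big)\quad\text{if }t>1\text{ and }|\varphi-\tau|<\pi/2,$$

and $h_\tau=0$ elsewhere. In the flat region, $t\cos(\varphi-\tau)$ has a parallel unit gradient. So $h_\tau$ is smooth and $g$-convex, with third derivative bounded by $\max|\chi'''|$. For small $c>0$, the function

$$f=c\int_0^\infty e^{-q\tau}h_\tau\,d\tau$$

is smooth, $g$-convex and has $\rho$-Lipschitz Hessians. It is non-negative and vanishes for $t\le2$.

For $\varphi>\pi/2$ and $t>1$ we have $f=ce^{-q\varphi}\Phi(t)$, where $\Phi(t)=\int_{-\pi/2}^{\pi/2}e^{qv}\chi(t\cos v)\,dv$. By dominated convergence, $\Phi(t)/t$ and $\Phi'(t)$ have the same limit $A>0$ as $t\to\infty$, and $\int_{-\pi/2}^{\pi/2}e^{qv}\chi''(t\cos v)\,dv\to0$. Put $G=cAe^{-q\varphi}/\sin\vartheta$. In the orthonormal polar frame, uniformly in $\varphi>\pi/2$ as $t\to\infty$,

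$$\mathrm{grad} f=G\big((\sin\vartheta,-\cos\vartheta)+o(1)\big),\qquad\|\mathrm{Hess} f\|=o(G).$$

*The steps.* At each iterate take $s=\sqrt{G/M}\,(\sin\vartheta,\cos\vartheta)$. These steps are bounded, and

$$\|\nabla m_k(s)\|=M\|s\|^2\big(2\sin\vartheta+o(1)\big),\qquad m_k(s)-m_k(0)=G\|s\|\big(\tfrac13-\cos2\vartheta+o(1)\big).$$

Both coordinates increase along every step. So (3) holds throughout if $\varphi_0>\pi/2$ and $t_0$ is large.

Plane geometry gives $t_{k+1}-t_k\ge\|s_k\|\sin\vartheta$ and $\varphi_{k+1}-\varphi_k\le q(t_{k+1}-t_k)/t_k$. If $t_k$ were bounded, then $\varphi_k$ would be bounded and $\|s_k\|$ bounded below, a contradiction. Thus $t_k\to\infty$, and $d(x_k,x^\star)\to\infty$.

It follows that $t_{k+1}-t_k\sim\|s_k\|\sin\vartheta$ and $\varphi_{k+1}-\varphi_k\sim\|s_k\|\cos\vartheta/t_k$. Hence $\varphi_k\sim q\log t_k$, and

$$\|s_k\|=t_k^{-q^2/2+o(1)},\qquad k=t_k^{1+q^2/2+o(1)},\qquad f(x_k)=t_k^{1-q^2+o(1)} .$$

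This proves the claim with $\delta=6/(q^2+2)$. ∎

## Appendix D. Auxiliary lemmas

The first lemma is the classical Baillon–Haddad inequality, restricted to one geodesic.

**Lemma 7 (Co-coercivity along a geodesic).** *Let $f$ be $g$-convex with $L$-Lipschitz gradients on an open set $\Omega$. Let $\gamma:[0,1]\to\Omega$ be a geodesic with $\gamma'(0)=v$, and let $g(t)$ be $\mathrm{grad} f(\gamma(t))$ transported to $\gamma(0)$. Then*

$$\|g(t)-g(0)\|^2\le Lt\,\langle g(t)-g(0),v\rangle .$$

**Proof.** By Rademacher's theorem, $\mathrm{grad} f$ is differentiable outside a null set $N$. Where it is differentiable, the Hessian is symmetric with eigenvalues in $[0,L]$. Suppose that $\gamma(\tau)\notin N$ for almost every $\tau$, and let $H(\tau)$ be the transported Hessian. Then

$$\|g(t)-g(0)\|^2\le t\int_0^t\|H(\tau)v\|^2d\tau\le Lt\int_0^t\langle H(\tau)v,v\rangle\,d\tau=Lt\,\langle g(t)-g(0),v\rangle .$$

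At each time the geodesic flow is a diffeomorphism of the tangent bundle, so it preserves null sets. By Fubini's theorem, the supposition holds for almost every initial condition. Both sides of the claim are continuous in the initial condition, so the claim holds for all of them. ∎

**Lemma 8 (Gradient of the cubic norm).** *Let $s,b$ be vectors in an inner product space, and put $w=s-b$ and $V=\|s\|s-\|b\|b$. Then*

*(i) $\|w\|^2\le2\|V\|$;*

*(ii) $\langle V,w\rangle-\frac12\|b\|\|w\|^2-\frac16\|w\|^3\ge\frac1{20}\|w\|^3$.*

**Proof.** Assume $w\ne0$. Let $S=\|s\|+\|b\|\ge\|w\|$ and $\sigma=(\|b\|-\|s\|)/S$. Expanding the inner product gives

$$\langle V,w\rangle=\tfrac12S\big(\|w\|^2+\sigma^2S^2\big)\ge\tfrac12S(1+\sigma^2)\|w\|^2 .$$

Part (i) follows by Cauchy–Schwarz. Since $\|b\|=S(1+\sigma)/2$, the left side of (ii) is at least

$$S\|w\|^2\Big(\frac1{12}-\frac\sigma4+\frac{\sigma^2}2\Big)\ge\frac5{96}S\|w\|^2\ge\frac1{20}\|w\|^3 .\qquad∎$$
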